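\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\V}{\mathbf{Var}\,}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\partial_1\partial_2}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{A note on the least possible fluctuations in a tensor model of sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This note concerns the matrices
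$$M_n=\sum_{\al=1}^m\tau_\al\,(x_\al\otimes y_\al)(x_\al\otimes y_\al)^T,\qquad m/n^2\to c>0.$$
The $y_\al$ are independent and uniform on $S^{n-1}$, the weights lie in a compact subset of $(0,\infty)$, and the unit vectors $x_\al$ may be chosen at will, subject to an asymptotic tight frame condition. We prove a lower bound for the variance of the resolvent traces. It shows that the variance can be brought down, along a sequence of dimensions, to its value for spherical samples without tensor structure if and only if $c\le1/2$. For unit weights, the tensor correction to the variance has coefficient $3$ when both factors are uniform. We show that the least possible coefficient is $\max\{0,2-1/c\}$. It is attained along a sequence of dimensions by frames made from Kerdock codes, and along all dimensions if $c\ge1$. We also prove a central limit theorem for every admissible choice of the $x_\al$ and, for unit weights and bounded variance, describe all limit laws.
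\end{abstract}

\section{Introduction: Model and Main Results}

Let $m=m(n)$ satisfy $m/n^2\to c>0$, where $n\to\infty$ along all integers or along a subsequence. We study the $n^2\times n^2$ matrix
\begin{equation}\label{M}
M_n=\sum_{\al=1}^m\tau_\al Y_\al Y_\al^T,\qquad Y_\al=x_\al\otimes y_\al,
\end{equation}
and its resolvent trace $\gamma_n(z)=\Tr(M_n-z)^{-1}$, $z\in\C\setminus\R$. Here $x_\al\in S^{n-1}$, the $y_\al$ are independent and uniform on $S^{n-1}$, and the empirical distribution of the weights $\tau_\al>0$ tends to a probability measure $\sigma$. Let $f$ be the Stieltjes transform that solves the Marchenko--Pastur equation
\begin{equation}\label{MP}
zf(z)=-1+c\int h_\tau(z)\,d\sigma(\tau),\qquad h_\tau(z):=\frac{\tau f(z)}{1+\tau f(z)}.
\end{equation}
With $\partial_j=\partial/\partial z_j$, put
\begin{equation}\label{C0}
a(z_1,z_2)=c\int h_\tau(z_1)h_\tau(z_2)\,d\sigma(\tau),\qquad
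C_0(z_1,z_2)=\dd\big(-2\log(1-a)-2a\big).
\end{equation}
If the $Y_\al$ are replaced by independent vectors uniform on the whole sphere $S^{n^2-1}$, then $C_0$ is the limiting covariance of the resolvent traces \cite{GLPP}. We call it the unstructured covariance.

Sums of random product states were introduced in \cite{AHH}, and their fluctuations were first studied by Lytova \cite{Ly}. For a class of i.i.d.\ factors she proved a central limit theorem (CLT) on the scale $\sqrt n$, with a limit that degenerates for uniform factors. Dembczak-Ko{\l}odziejczyk and Lytova \cite{DKL} found that if all the $x_\al$ and $y_\al$ are independent and uniform, then $\V\gamma_n$ is bounded. Dembczak-Ko{\l}odziejczyk \cite{DK} then proved the CLT for $\gamma_n(z)$ with $\Im z$ large enough. For unit weights, the covariance obtained in \cite{DKL,DK} can be written as
\begin{equation}\label{three}
C_0+3\,\dd\,a^2 .
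\end{equation}
So the tensor structure leaves the order of the fluctuations unchanged, but adds a term to their variance.

We ask how far (\ref{three}) can be improved when the first factors are at our disposal. Can a good choice of the $x_\al$ remove the additional term, and if not, how much of it must remain? Some form of isotropy has to be required, since taking all $x_\al$ equal gives a matrix of rank at most $n$. We use the following one.

\medskip
\noindent\textbf{Condition B.} The unit vectors $x_\al$ and the weights $\tau_\al$ are deterministic and may depend on $n$.

(i) The weights lie in a fixed interval $[\tau_-,\tau_+]\subset(0,\infty)$, and their empirical distribution converges weakly to $\sigma$.

(ii) For every integer $j\ge0$, in the operator norm,
$$\Big\|\frac1n\sum_\al\tau_\al^j\,x_\al x_\al^T-c\mu_jI_n\Big\|\to0,\qquad \mu_j:=\int\tau^jd\sigma(\tau).$$

For unit weights this just says that $\|\E M_n-cI\|\to0$. In particular, every unit norm tight frame is allowed. Write $t_+=\max\{t,0\}$. The answer to our question is as follows.

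\begin{thm}\label{t:low}
(i) Under Condition B, for every $z\in\C\setminus\R$,
\begin{equation}\label{low}
\liminf_{n\to\infty}\V\gamma_n(z)\ \ge\ C_0(z,\bar z)+c\,(2c-1)_+\,\omega(z),
\qquad \omega(z):=\min_{s,t\in[\tau_-,\tau_+]}|(h_sh_t)'(z)|^2>0 .
\end{equation}
For unit weights ($\tau_-=\tau_+=1$), the right-hand side is the value at $(z,\bar z)$ of
\begin{equation}\label{best}
C_0+(2-1/c)_+\,\dd\,a^2 .
\end{equation}
(ii) Suppose that either $c\le1/2$ and $\sigma$ is any probability measure on $[\tau_-,\tau_+]$, or $c>0$ is arbitrary and $\tau_-=\tau_+=1$. Then, along a sequence of dimensions, there are $x_\al,\tau_\al$ satisfying Condition B for which the covariance of $\gamma_n$ converges to (\ref{best}). For these, (\ref{low}) is an equality for all $z$. For unit weights and $c\ge1$, the sequence can consist of all $n$.
\end{thm}

Thus the unstructured variance can be reached if and only if $c\le1/2$, whatever the weights. The threshold $m\sim n^2/2$ is the dimension of the space of symmetric $n\times n$ matrices.

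For unit weights we can list all the limits that replace (\ref{three}). By a \emph{test function} we mean a function $\varphi\in C^\infty(\R)$ of at most polynomial growth. Its Chebyshev coefficients are
$$\varphi_\ell=\frac2\pi\int_0^\pi\varphi(1+c+2\sqrt c\cos t)\cos\ell t\,dt .$$

\begin{thm}\label{t:all}
Let $\tau_\al\equiv1$, let Condition B hold, and let $\V\gamma_n(z)$ be bounded for some $z\in\C\setminus\R$. Then every subsequence has a further subsequence, and numbers
\begin{equation}\label{par}
\kappa\ge(2-1/c)_+,\qquad 1\ge\theta_1\ge\theta_2\ge\dots\ge0,\qquad\sum_j\theta_j^2<\infty,
\end{equation}
with the following property. For every real test function $\varphi$, the variable $\Tr\varphi(M_n)-\E\Tr\varphi(M_n)$ converges in distribution to a centered Gaussian variable with variance
\begin{equation}\label{Vphi}
V[\varphi]=\kappa\,\varphi_2^2+\frac12\sum_{\ell\ge2}\ell\,\Big(1+\sum_j\theta_j^\ell\Big)\varphi_\ell^2 .
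\end{equation}
Conversely, all parameters satisfying (\ref{par}) occur in this way along some sequence of dimensions.
\end{thm}

The covariances $C_0$, (\ref{three}) and (\ref{best}) correspond to $\theta_j\equiv0$ and to $\kappa=0$, $3$ and $(2-1/c)_+$, respectively. Both theorems rest on a CLT that holds for every admissible choice of the first factors. Introduce the $m\times m$ matrices $S$, $H$ and the number $K_n$ by
\begin{equation}\label{S}
S_{\al\be}=\frac{(x_\al,x_\be)^2}{n},\qquad H=\diag\big(h_{\tau_\al}(z_1)h_{\tau_\al}(z_2)\big),\qquad
K_n=\Tr S^2=\frac1{n^2}\sum_{\al,\be}(x_\al,x_\be)^4 ,
\end{equation}
and put
\begin{equation}\label{Cn}
C_n(z_1,z_2)=\dd\Big(\sum_{\ell\ge2}\frac2\ell\Tr(HS)^\ell-\frac1{n^2}\Tr H^2\Big).
\end{equation}
We will see that the series converges for large $n$. Under Condition B the order of $K_n$ lies between $1$ and $n$. It is $n$ when a single orthonormal basis is repeated.

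\begin{thm}\label{t:clt}
Let Condition B hold and let $z,z_1,z_2\in\C\setminus\R$.

(i) We have $\Cov\{\gamma_n(z_1),\gamma_n(z_2)\}=C_n(z_1,z_2)+o(K_n)$. For large $n$, the ratio $\V\gamma_n(z)/K_n$ lies between two positive constants, which depend on $z$.

(ii) For every real test function $\varphi$, the total variation distance between $\Tr\varphi(M_n)$ and the Gaussian variable with the same mean and variance is $O\big(n^{-1/2}/\V\Tr\varphi(M_n)\big)$.

In particular, $K_n^{-1/2}(\gamma_n(z)-\E\gamma_n(z))$ has a Gaussian limit in $\C=\R^2$ along every subsequence on which $C_n(z,z)/K_n$ and $C_n(z,\bar z)/K_n$ converge.
\end{thm}

\begin{rem}
(i) The bound (\ref{low}) remains true for random $x_\al$ with any joint law, if they are independent of the $y_\al$ and B(ii) holds in probability. Indeed, pass to a subsequence on which B(ii) holds almost surely, condition on the $x_\al$, and apply Fatou's lemma. By the matrix Bernstein inequality, this includes independent uniform $x_\al$.

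(ii) We do not determine the best constant for unequal weights with $c>1/2$. For $c<1$ we do not show that (\ref{best}) can be attained along all dimensions.

(iii) We quoted (\ref{three}) for unit weights only. For general weights, the formula printed in \cite{DK} gives $4c^2\mu_2^2+12c^2\mu_4$ for the limit of $\V\Tr M_n^2$. A direct computation, in which the variables $(Y_\al,Y_\be)^2$, $\al<\be$, are uncorrelated, gives $16c^2\mu_2^2$, in agreement with (\ref{three}). Our proofs use neither formula.
\end{rem}

Other work on products of independent factors, such as \cite{CYY,BZ}, concerns the limiting spectral distribution. Variances of the logarithmic determinant type, like (\ref{Cn}), are known for matrices with independent entries and a variance profile \cite{HLN}; see also \cite{AZ}. In (\ref{M}), by contrast, each sample lies in its own $n$-dimensional subspace of $\R^{n^2}$, and the covariance matrices of the samples need not commute. The extremal step of our argument is Welch's inequality \cite{We}. A related use of frame inequalities, for the expected spectral moments of random subframes, appears in \cite{HGMZ}.

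Section 2 contains an a priori variance bound, the Gaussian approximation, and the covariance of traces of powers. Theorem \ref{t:clt} is deduced in Section 3. The lower bound and the examples are in Section 4. As in \cite{Sh}, a variance bound for resolvents is used to pass from a dense set of test functions to all of them.

\section{Notations and preliminary results}

We write $\zeta^\circ=\zeta-\E\zeta$, $\V\zeta=\E|\zeta^\circ|^2$ and $\Cov\{\zeta_1,\zeta_2\}=\E\zeta_1^\circ\zeta_2^\circ$. The Euclidean, operator and Hilbert--Schmidt norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_2$. Condition B is assumed throughout this section. Note that $K_n\ge m/n^2$.

In the proofs of Lemmas \ref{l:var} and \ref{l:test}, the relations $A\lesssim B$ and $A=O(B)$ mean that $|A|\le C\Lambda^pB$, where
$$\Lambda=1+|z|+|\Im z|^{-1}$$
and $C,p$ do not depend on $n$, $z$ or the indices.

For $u\in\C^n$ let $V_u=u\otimes I_n$, so that $V_uy=u\otimes y$. Put
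$$\xi_\al=\sqrt{\tau_\al}\,x_\al,\qquad V_\al=V_{\xi_\al},\qquad w_\al=V_\al y_\al,\qquad Q_\al=V_\al(I_n-y_\al y_\al^T)V_\al^T .$$
Then $M_n=WW^T$, where $W$ has columns $w_\al$. Let $G=(M_n-z)^{-1}$. Upper indices, as in $G^\al$ or $\gamma_n^{\al\be}$, indicate that the corresponding terms of (\ref{M}) are omitted. By B(ii), for any vector $u$ and any matrix $B$ with $n^2$ rows,
\begin{equation}\label{bessel}
\sum_\al|u^T\xi_\al|^2\lesssim n|u|^2,\qquad \sum_\al\|V_\al^TB\|_2^2\lesssim n\|B\|_2^2 .
\end{equation}
For every real matrix $W$, the singular value decomposition gives
\begin{equation}\label{GW}
\|G\|+\|GW\|+\|W^TGW\|\lesssim1 .
\end{equation}
Since $dG=-G(dW\,W^T+W\,dW^T)G$, the map $(y_\al)_\al\mapsto G$ is Lipschitz for $\|\cdot\|_2$, with constant $O(1)$. We will combine this with the Poincar\'e inequality $\V\zeta\le(n-1)^{-1}\E|\nabla\zeta|^2$ on $(S^{n-1})^m$.

Finally, let $s$ be the Stieltjes transform of a measure on $[0,\infty)$ of mass at most $\tau_+$. Then $|\Im(z+zs)|\ge|\Im z|$, and hence
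\begin{equation}\label{den}
1\lesssim|1+s(z)|\lesssim1 .
\end{equation}

The Poincar\'e inequality with the trivial bound on the gradient gives only $\V\gamma_n\lesssim n$. The next lemma gives the correct order. Its main step is an equation for the squared norms of blocks of $G$, an analog of the equation for $|G_{ij}|^2$ used for band matrices in \cite{EKYY}.

\begin{lem}\label{l:var}
There are $C,p$ such that $\V\gamma_n(z)\le C\Lambda^pK_n$ for all $n$ and all $z\in\C\setminus\R$.
\end{lem}

\begin{proof}
We may assume that $\eta=\Im z>0$. We may also assume that $n\ge C\Lambda^p$ for any fixed $C,p$, since otherwise the bound $|\gamma_n|\le n^2/\eta$ suffices.

The law of $M_n$ is invariant under conjugation by $I_n\otimes O$, $O\in O(n)$. Hence $\E G=F\otimes I_n$ for some symmetric complex matrix $F$. Put
$$s_\al=\xi_\al^TF\xi_\al,\qquad b_\al=\frac1{1+s_\al},\qquad
\Pi=\Big(\frac1n\sum_\al b_\al\xi_\al\xi_\al^T-z\Big)^{-1}.$$
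By (\ref{den}), $1\lesssim|b_\al|\lesssim1$. Since $\Im b_\al<0$, we have $\|\Pi\|\le1/\eta$, and by (\ref{bessel}), $\|\Pi^{-1}\|\lesssim1$.

Fix real vectors $u,v$ of length $O(1)$, and define
$$R=GV_vV_v^TG^*,\qquad D(u,v)=\E\|V_u^TGV_v\|_2^2=\E\Tr V_u^TRV_u .$$

\emph{Step 1: the error terms.} For $B\in\{G,R\}$, the Poincar\'e inequality and the bounds $\|V_\al V_\al^T\|_2^2\lesssim n$ and $|w_\al^TBw_\al|\lesssim1$ give
\begin{equation}\label{conc}
\E\big|\Tr Q_\al B-\E\Tr V_\al^TBV_\al\big|^2\lesssim1 .
\end{equation}
The inner expectation equals $ns_\al$ for $B=G$ and $D(\xi_\al,v)$ for $B=R$. Let
$\eps_\al(B)=(\E|V_\al^TBV_uy_\al|^2)^{1/2}$. Then
\begin{equation}\label{eps}
\eps_\al(G)\lesssim1,\qquad\sum_\al\eps_\al(G)^2\lesssim n,\qquad\sum_\al\eps_\al(R)^2\lesssim nD(u,v).
\end{equation}
The first bound is clear. The third follows from (\ref{bessel}) and $\|RV_u\|_2\lesssim\|V_u^TGV_v\|_2$. For the second, the resolvent identity gives
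$$V_\al^TG=(I_n-V_\al^TGw_\al y_\al^T)V_\al^TG^\al,\qquad V_\al^TG^\al=(I_n+V_\al^TG^\al w_\al y_\al^T)V_\al^TG .$$
As $G^\al$ is independent of $y_\al$, we get
$$\eps_\al(G)^2\lesssim n^{-1}\E\|V_\al^TG^\al V_u\|_2^2\lesssim n^{-1}\E\|V_\al^TGV_u\|_2^2 .$$
Now sum over $\al$, using (\ref{bessel}) and $\|GV_u\|_2^2\lesssim n$.

\emph{Step 2: one resolvent.} Let $A(y)$ be a smooth $n\times n$ matrix function on $S^{n-1}$. The divergence theorem for the field $(I_n-yy^T)Ay$ reads
\begin{equation}\label{ibp}
n\,\E\,y^TAy=\E\Tr A+\E\sum_{i=1}^{n-1}e_i^T(\nabla_{e_i}A)\,y,
\end{equation}
where $(e_i)$ is an orthonormal basis of $y^\perp$. We apply it in the variable $y_\al$, for which
$\nabla_{e_i}M_n=V_\al e_iw_\al^T+w_\al e_i^TV_\al^T$.
With $A=V_\al^TGV_u$ and $p_\al:=\E\,w_\al^TGV_uy_\al$, this gives
$$np_\al=n\,\xi_\al^TFu-\E\big[\Tr(Q_\al G)\,w_\al^TGV_uy_\al+w_\al^TGQ_\al GV_uy_\al\big].$$
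By (\ref{conc}) and the Schwarz inequality, $p_\al=b_\al\xi_\al^TFu+O(\eps_\al(G)/n)$. For any $t\in\C^n$ and any $n^2\times n^2$ matrix $B$,
\begin{equation}\label{sum}
\Tr V_t^TM_nBV_u=\sum_\al(t^T\xi_\al)\,w_\al^TBV_uy_\al .
\end{equation}
Take $B=G$ and use $M_nG=I+zG$. By (\ref{bessel}) and (\ref{eps}), we obtain $n\,t^Tu=n\,t^T\Pi^{-1}Fu+O(|t|)$. Hence
\begin{equation}\label{FPi}
\|F-\Pi\|\lesssim n^{-1},\qquad p_\al=b_\al\,u^T\Pi\xi_\al+O(n^{-1}).
\end{equation}

\emph{Step 3: two resolvents.} Applying (\ref{ibp}) to $A=V_\al^TRV_u$, we get
\begin{align*}
n\,\E\,w_\al^TRV_uy_\al=\E\Tr V_\al^TRV_u&-\E\big[\Tr(Q_\al G)\,w_\al^TRV_uy_\al+w_\al^TGQ_\al RV_uy_\al\big]\\
&-\E\big[\Tr(Q_\al R)\,w_\al^TG^*V_uy_\al+w_\al^TR^TQ_\al G^*V_uy_\al\big].
\end{align*}
Since $G^*=\overline G$, it follows from (\ref{conc}) that
$$n\,\E\,w_\al^TRV_uy_\al=b_\al\big(\E\Tr V_\al^TRV_u-D(\xi_\al,v)\,\overline{p_\al}\big)+O\big(\eps_\al(R)+\eps_\al(G)\big).$$
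Insert this in (\ref{sum}) with $B=R$ and $t=\Pi u$, and use $(M_n-z)R=V_vV_v^TG^*$. By (\ref{bessel}) and (\ref{eps}),
$$D(u,v)=n\,(u^T\Pi v)\,\overline{u^TFv}+\frac1n\sum_\al b_\al(u^T\Pi\xi_\al)\,\overline{p_\al}\,D(\xi_\al,v)+O\big(\sqrt{1+D(u,v)}\big).$$
By (\ref{bessel}) we also have $\sum_\al D(\xi_\al,v)\lesssim n^2$. So (\ref{FPi}) yields
\begin{equation}\label{Teq}
D(u,v)=n|u^T\Pi v|^2+\frac1n\sum_\al|b_\al|^2|u^T\Pi\xi_\al|^2D(\xi_\al,v)+O\big(\sqrt{1+D(u,v)}\big).
\end{equation}

Define $m\times m$ matrices by $D_{\al\be}=D(\xi_\al,\xi_\be)$, $P_{\al\be}=n^{-1}|\xi_\al^T\Pi\xi_\be|^2$ and $\mathcal L_{\al\be}=P_{\al\be}|b_\be|^2$. Then (\ref{Teq}) gives
$$\|(I-\mathcal L)D-n^2P\|_2^2\lesssim\sum_{\al,\be}(1+D_{\al\be})\lesssim n^4 .$$
With $\Theta=n^{-1}\sum_\al\xi_\al^{\otimes4}$, we have
$$\|P\|_2^2=\Theta^T(\Pi\otimes\Pi\otimes\overline\Pi\otimes\overline\Pi)\,\Theta\le\|\Pi\|^4|\Theta|^2\lesssim K_n .$$
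To invert $I-\mathcal L$, let $r_\al=\Im s_\al>0$. The identity
$\Im\Pi=\Pi\big(\eta+n^{-1}\sum_\be|b_\be|^2r_\be\xi_\be\xi_\be^T\big)\Pi^*$ and (\ref{FPi}) show that
$$(\mathcal Lr)_\al=r_\al-\eta|\Pi\xi_\al|^2+O(n^{-1}).$$
Here $r_\al\lesssim1\lesssim\eta|\Pi\xi_\al|^2$. Since $n\ge C\Lambda^p$, we get $\mathcal Lr\le(1-\delta)r$ entrywise, with $\delta>0$ and $1/\delta\lesssim1$. The entries of $\mathcal L$ are nonnegative, so its spectral radius is at most $1-\delta$. Conjugation by $\diag(|b_\al|)$ makes $\mathcal L$ symmetric, and therefore $\|(I-\mathcal L)^{-1}\|\lesssim1$. We conclude that
\begin{equation}\label{D2}
\sum_{\al,\be}(1+D_{\al\be})^2\lesssim n^4K_n .
\end{equation}

\emph{Step 4: the variance.} By rotation invariance, $\E[\gamma_n\,|\,y_\al]$ is constant. So the Hoeffding decomposition of $\gamma_n$ has no components of order one. Adding functions that do not depend on both $y_\al$ and $y_\be$ does not change the components that involve both. Hence
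\begin{equation}\label{ES}
\V\gamma_n\le\sum_{\al<\be}\E\big|\gamma_n-\gamma_n^\al-\gamma_n^\be+\gamma_n^{\al\be}\big|^2 .
\end{equation}
For $i,j\in\{\al,\be\}$ let $g_{ij}=w_i^TG^{\al\be}w_j$, and let $\rho=g_{\al\be}^2/((1+g_{\al\al})(1+g_{\be\be}))$. Then
$$1-\rho=\frac{\det(M_n-z)\det(M_n^{\al\be}-z)}{\det(M_n^\al-z)\det(M_n^\be-z)}=\frac{1+w_\al^TG^\al w_\al}{1+g_{\al\al}} .$$
The difference in (\ref{ES}) therefore equals $\rho'/(1-\rho)$. By (\ref{den}) and Cauchy's formula, its squared modulus is at most $O(1)$ times the average of $|g_{\al\be}(\zeta)|^4$ over the circle $|\zeta-z|=\eta/2$.

At each point of this circle, integration over $y_\al$ and $y_\be$ gives
$$\E|g_{\al\be}|^4\lesssim n^{-4}\,\E\|V_\al^TG^{\al\be}V_\be\|_2^4\lesssim n^{-4}\big(1+\E\|V_\al^TGV_\be\|_2^4\big)\lesssim n^{-4}(1+D_{\al\be})^2 .$$
The second inequality holds because $G-G^{\al\be}$ has rank at most two. The third follows from the Poincar\'e inequality, which gives $\V\|V_\al^TGV_\be\|_2^2\lesssim D_{\al\be}/n$. Now (\ref{D2}), applied at $\zeta$, and (\ref{ES}) finish the proof.
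\end{proof}

The next lemma uses two known results.

(a) \cite[Corollary 2.2 and Lemma 2.5]{BBH}. Let $X$ be a centered real Gaussian matrix with both dimensions at most $d$. Let $s^2=\max\{\|\E XX^T\|,\|\E X^TX\|\}$, and let $v^2$ be the norm of the covariance matrix of its entries. Then, with an absolute constant $C$ and for all $t\ge0$,
$$\mathbf P\big\{\|X\|>2s+C\sqrt{sv}\,(\log d)^{3/4}+Cvt\big\}\le e^{-t^2}.$$

(b) \cite[Theorem 2.2]{Ch}. Let $g\sim N(0,\Sigma)$, and let $\Phi$ be a real $C^2$ function with $\E\Phi(g)^4<\infty$. The total variation distance between $\Phi(g)$ and the Gaussian variable with the same mean and variance is at most
$$2\sqrt5\,\|\Sigma\|^{3/2}\,(\E|\nabla\Phi|^4)^{1/4}\,(\E\|\nabla^2\Phi\|^4)^{1/4}\big/\,\V\Phi(g).$$

\begin{lem}\label{l:test}
There are $C,q$ and $L\ge(1+\sqrt c)^2$ such that for every test function $\varphi$,
\begin{equation}\label{apr}
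\limsup_{n\to\infty}K_n^{-1}\V\Tr\varphi(M_n)\le C\|\varphi\|^2_{C^q[-1,L+1]}.
\end{equation}
Moreover, statement (ii) of Theorem \ref{t:clt} holds.
\end{lem}

\begin{proof}
Write $y_\al=g_\al/|g_\al|$ with independent $g_\al\sim N(0,I_n/n)$. The Gaussian matrix with columns $\xi_\al\otimes g_\al$ has $s=O(1)$ and $v^2\le\tau_+/n$. Also, $\min_\al|g_\al|\ge1/2$ outside an event of exponentially small probability. So (a) with $t=\sqrt n$ gives a constant $L$ for which $\mathbf P\{\|M_n\|>L\}$ is exponentially small in $n$.

We always have $\|M_n\|\le m\tau_+$. Hence multiplying $\varphi$ by a fixed cutoff equal to $1$ on $[0,L]$ changes $\Tr\varphi(M_n)$ by an exponentially small amount, both in $L^2$ and in total variation. We may thus assume that $\varphi$ is supported in $(-1,L+1)$. The Helffer--Sj\"ostrand formula then gives, for any $q$,
\begin{equation}\label{HS}
\varphi(\lambda)=\int_\C\frac{\phi(z)}{\lambda-z}\,d^2z,\qquad|\phi(z)|\le C_q\|\varphi\|_{C^q}|\Im z|^{q-1},
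\end{equation}
with $\phi$ supported in a fixed compact set. For large $q$, Lemma \ref{l:var} and Minkowski's inequality give (\ref{apr}).

For the second claim we may assume that the variance exceeds $n^{-1/2}$. Exponentially small changes of the mean and variance are then harmless. Let $\psi(g)=g/\vartheta(|g|^2)$, where $\vartheta$ is a fixed smooth positive function with $\vartheta(t)=\sqrt t$ for $t\ge1/4$. The first two derivatives of $\psi$ are bounded uniformly in $n$. Replacing each $y_\al$ by $\psi(g_\al)$ is again an exponentially small change.

The gradient of $W\mapsto\Tr(WW^T-z)^{-1}$ is $-2G^2W$. By (\ref{GW}), each of its columns has length $O(1)$. The second derivative in a direction $U$ is
$$2\Tr G\dot MG\dot MG-2\Tr G^2UU^T,\qquad\dot M=UW^T+WU^T,$$
and by (\ref{GW}) this is $O(\|U\|_2^2)$. By (\ref{HS}) and the chain rule, $\Tr\varphi(M_n)$ as a function of $(g_\al)_\al$ has gradient of length $O(\sqrt m)$ and Hessian of norm $O(1)$. Apply (b) with $\|\Sigma\|=1/n$.
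\end{proof}

To compute the covariance of traces of powers, we need a bound for sums indexed by graphs. Let $\Gamma$ be a connected multigraph, loops allowed, with vertex set $\mathcal V$ and with all degrees even and positive. Orient its edges arbitrarily. Attach to each edge $e$ a real $n\times n$ matrix $B_e$ with $\|B_e\|\le1$, and to each vertex $v$ a function $d_v:\{1,\dots,m\}\to[-1,1]$. Put
$$X(\Gamma)=n^{-|\mathcal V|}\sum_{\al:\mathcal V\to\{1,\dots,m\}}\ \prod_vd_v(\al_v)\prod_{e=(u,v)}x_{\al_u}^TB_e\,x_{\al_v},$$
and let $X^0(\Gamma)$ be the same expression with the sum restricted to injective $\al$. The idea of reading such a sum as a product of operators is taken from \cite{MS}.

\begin{lem}\label{l:graph}
We have $|X(\Gamma)|\le C_\Gamma n$. If two distinct vertices of $\Gamma$ are joined by four edge-disjoint paths, then $|X(\Gamma)|+|X^0(\Gamma)|\le C_\Gamma K_n$.
\end{lem}

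\begin{proof}
Suppose first that $\Gamma$ has no loops and no cut vertices. Given distinct vertices $v_-,v_+$, we can order $\mathcal V$ so that $v_-$ is first, $v_+$ is last, and every other vertex has both an earlier and a later neighbour. This is the $st$-numbering of \cite{LEC}, applied to $\Gamma$ with an edge $v_-v_+$ added.

To an intermediate vertex $v$ with $i\ge1$ edges to earlier vertices and $j\ge1$ edges to later ones, assign the operator
$$\frac1n\sum_\al d_v(\al)\,x_\al^{\otimes j}(x_\al^{\otimes i})^T .$$
Its norm is bounded, because $\sum_\al(x_\al x_\al^T)^{\otimes k}\le\sum_\al x_\al x_\al^T\otimes I\le CnI$ for every $k\ge1$. To an end vertex of degree $k$, assign the vector $n^{-1}\sum_\al d_v(\al)x_\al^{\otimes k}$. Its squared length is at most $n^{-2}\sum_{\al,\be}(x_\al,x_\be)^k$. This is at most $Cn$, and at most $K_n$ if $k\ge4$.

Start from the vector of $v_-$ and apply, in order, the operators of the vertices and edges, tensored with identities. The scalar product of the result with the vector of $v_+$ is $X(\Gamma)$. Hence $|X(\Gamma)|\le Cn$, and $|X(\Gamma)|\le CK_n$ if $\Gamma$ has two vertices of degree at least four.

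We also need a rooted version: if the label of $v_-$ is fixed and its factor $1/n$ is omitted, the sum is $O(1)$. To see this, take for $v_+$ a neighbour of $v_-$. Redirect one edge $v_-v_+$ so that it joins $v_+$ to a second copy of $v_-$, placed last. Now $v_+$ is an intermediate vertex, and both end vectors are tensor powers of a unit vector.

A general $\Gamma$ is a tree of blocks, where each loop counts as a block. All degrees within a block are even, since $\Gamma$ is an edge-disjoint union of cycles. By the rooted bound, which is trivial for a loop, a leaf block can be absorbed into the function $d_v$ of the vertex where it is attached, at the cost of a constant. In this way we reduce $\Gamma$ to any chosen block. A single loop gives at most $m/n$, so the first claim follows. Four edge-disjoint paths with common endpoints enter and leave each block on their way at the same two vertices. Such a block has two vertices of degree at least four, so $|X(\Gamma)|\le CK_n$ in this case.

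Finally, by M\"obius inversion, $X^0(\Gamma)-X(\Gamma)$ is a fixed linear combination of terms $n^{-j}X(\Gamma')$, where $j\ge1$ and $\Gamma'$ is obtained by identifying vertices. By the first claim it is $O(1)$.
\end{proof}

The function $f$ is analytic at infinity, and $h_\tau(z)=O(1/z)$. So $C_n$ has an expansion in powers of $1/z_1$ and $1/z_2$.

\begin{lem}\label{l:poly}
For fixed $k,l\ge1$, the covariance $\Cov\{\Tr M_n^k,\Tr M_n^l\}$ differs by $o(K_n)$ from the coefficient of $z_1^{-k-1}z_2^{-l-1}$ in $C_n$.
\end{lem}

\begin{proof}
Expand both traces and group the terms according to which indices coincide. Such a pattern $\pi$ is a pair of words of lengths $k$ and $l$, up to renaming of the letters. Let $\mathcal V$ be its set of letters, and let $k_v$ be the number of occurrences of $v$. Let $\Gamma_\pi$ be the graph on $\mathcal V$ whose edges join cyclically consecutive letters of each word. Take independent uniform vectors $(y_v)_{v\in\mathcal V}$, and let $t_1,t_2$ be the products of $(y_u,y_v)$ over the edges of the first and of the second word. Then
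\begin{equation}\label{exp}
\Cov\{\Tr M_n^k,\Tr M_n^l\}=\sum_\pi X^0(\Gamma_\pi)Z(\pi),\qquad Z(\pi)=n^{|\mathcal V|}\Cov\{t_1,t_2\},
\end{equation}
where $B_e=I_n$ and $d_v(\al)=\tau_\al^{k_v}$.

If the words have no common letter, then $Z(\pi)=0$. The same is true if they have exactly one common letter $v$. Indeed, given $y_v$, the variables $t_1,t_2$ are independent, and their conditional means are constant by rotation invariance. So we may assume that there are at least two common letters. They are joined by four edge-disjoint paths, two in each word. By Lemma \ref{l:graph}, $X^0(\Gamma_\pi)=O(K_n)$. Thus we need only the limit of $Z(\pi)$.

\emph{Reduction.} We use two operations, keeping the functions $d_v$ of the remaining letters:

(R1) merge two equal, cyclically adjacent letters of a word;

(R2) delete a letter $v$ that now occurs only once in the pair of words.

\noindent
Both preserve the set of common letters. They also preserve $Z$, because $|y_v|=1$ and $\E y_vy_v^T=I_n/n$. Operation (R1) preserves $X^0$. In (R2), summation over the label of $v$ places on the new edge the matrix
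$$\frac1n\sum_\al\tau_\al^{k_v}x_\al x_\al^T-\frac1n\sum_{u\ne v}\tau_{\al_u}^{k_v}x_{\al_u}x_{\al_u}^T .$$
The first sum is $c\mu_{k_v}I_n+o(1)$ in norm. Each term of the second gives $1/n$ times the injective sum for the graph in which $v$ is identified with $u$. All these graphs still have two vertices joined by four edge-disjoint paths. By Lemma \ref{l:graph}, the old $X^0$ equals $c\mu_{k_v}$ times the new one, up to $o(K_n)$.

\emph{Reduced patterns.} Suppose that neither operation applies. Then the graph has no loops and all its degrees are at least four, so its number of edges $e$ is at least $2|\mathcal V|$. Recall that the moments of order $2d$ of a uniform vector are given by Wick's sum over pairings, divided by $n(n+2)\cdots(n+2d-2)$. Hence
$$n^{|\mathcal V|}\,\E t_1t_2=(1+O(n^{-1}))\sum n^{|\mathcal V|-e+\nu}.$$
The sum is over all ways of pairing the half-edges at each vertex, and $\nu$ is the number of closed trails so formed. The same formula holds for $n^{|\mathcal V|}\E t_1\E t_2$, with the sum restricted to pairings that never match edges of different words.

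Since there are no loops, $\nu\le e/2$. So the exponent is at most zero. It is zero exactly when all degrees equal four and each trail is a pair of parallel edges. In that case these pairs form a single cycle, of length $\ell=|\mathcal V|\ge2$. Such a pairing survives in the covariance only if some pair contains an edge of each word. Each word has even degree at every vertex, so this is then true of all pairs.

Consequently, $Z\to0$ unless each reduced word contains all $\ell$ letters exactly once. If this holds and $\mathbf a,\mathbf b$ are the two cyclic words, then
\begin{equation}\label{Zlim}
Z\to\mathbf 1\{\mathbf b=\mathbf a\}+\mathbf 1\{\mathbf b=\text{the reverse of }\mathbf a\}.
\end{equation}
For $\ell=2$ this equals $2$, the number of mixed pairings of four parallel edges. When the limit is not zero, the reduced $X^0$ is the sum of
$\prod_id_i(\al_i)\,S_{\al_1\al_2}\cdots S_{\al_\ell\al_1}$ over distinct $\al_1,\dots,\al_\ell$.

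\emph{Counting} (compare \cite{KMS}). Name the common letters by their labels. The cyclic words that reduce to $(\al_1\dots\al_\ell)$ are exactly the concatenations of $\ell$ segments, the $i$th of which has the form
$$\al_i\,\mathbf u\,\al_i\,\mathbf u'\cdots\al_i\,\mathbf u''.$$
Here $\al_i$ occurs at least once, and all the words $\mathbf u,\mathbf u',\dots$ are non-crossing, possibly empty, and use disjoint sets of new letters. Indeed, this class is closed under the inverses of (R1) and (R2). Conversely, a nonempty non-crossing word has a letter whose occurrences are consecutive, and this letter can be removed.

Give each position the weight $1/z$, each occurrence of $\al_i$ the further weight $\tau_{\al_i}$, and each new letter occurring $j$ times the weight $c\mu_j$. The generating function $U$ of non-crossing words satisfies $U=1+\sum_{j\ge1}c\mu_j(U/z)^j$. By (\ref{MP}), $U=-zf(z)$. The $i$th segment therefore has the generating function
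$$\sum_{j\ge1}(-\tau_{\al_i}f(z))^j=-h_{\tau_{\al_i}}(z).$$
A cyclic word of length $k$ of this kind has $k$ distinct starting points, and $-kz^{-k-1}=(z^{-k})'$. A cyclic order of $\ell$ labels is represented by $\ell$ sequences. So by (\ref{Zlim}), the sum (\ref{exp}) is, up to $o(K_n)$, the coefficient of $z_1^{-k-1}z_2^{-l-1}$ in
$$\dd\sum_{\ell\ge2}\frac2\ell\ \sum_{\al_1,\dots,\al_\ell\text{ distinct}}\ \prod_{i=1}^\ell H_{\al_i\al_i}S_{\al_i\al_{i+1}},\qquad\al_{\ell+1}=\al_1 .$$

Only finitely many $\ell$ contribute to this coefficient. For $\ell=2$ the inner sum is $\Tr(HS)^2-n^{-2}\Tr H^2$. For $\ell\ge3$, note that $S$ is positive semidefinite, has nonnegative entries and bounded row sums, and has diagonal $1/n$. So the sum of $\prod_iS_{\al_i\al_{i+1}}$ over sequences with a repeated index is bounded by finitely many sums
$$\sum_\al(S^j)_{\al\al}(S^{\ell-j})_{\al\al}\le\|S\|^{\ell-3}K_n/n,\qquad1\le j\le\ell-2 .$$
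Hence the restriction to distinct indices can be dropped, which gives (\ref{Cn}).
\end{proof}

\section{Proof of Theorem \ref{t:clt}}

We first bound $C_n$. By the Weierstrass theorem, B(ii) extends from the powers $\tau^j$ to continuous functions $g$, uniformly over compact families of $g$:
\begin{equation}\label{Bg}
\Big\|\frac1n\sum_\al g(\tau_\al)x_\al x_\al^T-c\int g\,d\sigma\cdot I_n\Big\|\to0 .
\end{equation}
So the row sums of $S|H|$ tend to $c\int|h_\tau(z_1)h_\tau(z_2)|\,d\sigma(\tau)$. This limit is less than $1$ by the Schwarz inequality, because dividing (\ref{MP}) by $f$ and taking imaginary parts gives
$$a(z,\bar z)=1-|f(z)|^2\,\Im z/\Im f(z)<1 .$$
Thus, on each compact subset of $(\C\setminus\R)^2$, there is $r<1$ such that $\||H|^{1/2}S|H|^{1/2}\|\le r$ for large $n$. Hence
\begin{equation}\label{geom}
|\Tr(HS)^\ell|\le Cr^{\ell-2}K_n,\qquad\ell\ge2 .
\end{equation}
The same bound holds for all sufficiently large $|z_1|,|z_2|$, since $H$ is then small. So $C_n/K_n$ is analytic and bounded uniformly in large $n$, both locally in $(\C\setminus\R)^2$ and near $(\infty,\infty)$.

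Fix nonreal $z_1,z_2$ of large modulus. The series $-\sum_k\lambda^kz_j^{-k-1}$ converges to $(\lambda-z_j)^{-1}$ in $C^q[-1,L+1]$. By (\ref{apr}), truncating it far enough changes $\Cov\{\gamma_n(z_1),\gamma_n(z_2)\}/K_n$ by an arbitrarily small amount for large $n$. By Cauchy's estimates, the same is true of the expansion of $C_n/K_n$. So Lemma \ref{l:poly} gives
$$K_n^{-1}\big(\Cov\{\gamma_n(z_1),\gamma_n(z_2)\}-C_n(z_1,z_2)\big)\to0$$
at such points. By Lemma \ref{l:var} and (\ref{geom}), these analytic functions are locally uniformly bounded. Vitali's theorem extends the convergence to each of the four components of $(\C\setminus\R)^2$.

Next, write $h_\al=h_{\tau_\al}(z)$. We have $C_n(z,\bar z)=\sum_{\ell\ge2}T_\ell^{(n)}$, where
\begin{equation}\label{Tl}
T_2^{(n)}=\sum_{\al\ne\be}|(h_\al h_\be)'|^2S_{\al\be}^2,\qquad
T_\ell^{(n)}=\frac2\ell\sum_{\al_1,\dots,\al_\ell}|(h_{\al_1}\cdots h_{\al_\ell})'|^2\prod_iS_{\al_i\al_{i+1}}\quad(\ell\ge3).
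\end{equation}
All these terms are nonnegative. Moreover,
$$(h_sh_t)'=h_sh_t\,\frac{f'}f\Big(\frac1{1+sf}+\frac1{1+tf}\Big)\ne0 .$$
Indeed, the two fractions in brackets have nonzero imaginary parts of the same sign, and $f'\ne0$ because (\ref{MP}) expresses $z$ as an analytic function of $f$. Hence $\omega(z)>0$, and
$$C_n(z,\bar z)\ge\omega(z)\,(K_n-m/n^2).$$
The off-diagonal row sums of $S$ tend to $c$ uniformly. By the Schwarz inequality, $K_n-m/n^2\ge c^2+o(1)$. So $K_n-m/n^2$ is at least a fixed fraction of $K_n$ for large $n$. Together with Lemma \ref{l:var}, this proves (i).

Statement (ii) is part of Lemma \ref{l:test}. For the last assertion, consider a real linear combination of $K_n^{-1/2}\Re\gamma_n^\circ(z)$ and $K_n^{-1/2}\Im\gamma_n^\circ(z)$. Its variance converges by (i). If the limit is positive, (ii) gives a Gaussian limit law. If the limit is zero, the combination tends to zero. The Cram\'er--Wold theorem finishes the proof.\qed

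\section{Proof of Theorems \ref{t:low} and \ref{t:all}}

Write $S=S_0+S_1$, where
$$(S_0)_{\al\be}=\frac1{n^2},\qquad(S_1)_{\al\be}=\frac1n\Tr\Big(x_\al x_\al^T-\frac{I_n}n\Big)\Big(x_\be x_\be^T-\frac{I_n}n\Big).$$
The matrix $nS_1$ is a Gram matrix of symmetric $n\times n$ matrices. Therefore
\begin{equation}\label{rank}
0\le S_1\le S,\qquad\Tr S_1=(c+o(1))\,n,\qquad\rank S_1\le\min\{m,\ n(n+1)/2\}.
\end{equation}
Since $\Tr S_1^2\ge(\Tr S_1)^2/\rank S_1$, we obtain a form of Welch's inequality:
\begin{equation}\label{welch}
\Delta_n:=\sum_{\al\ne\be}(S_1)_{\al\be}^2=\Tr S_1^2-c+o(1)\ \ge\ c\,(2c-1)_++o(1).
\end{equation}

By (\ref{Bg}), the row sums of $S_1H$ tend to zero uniformly. So $S_1HS_0$, which has rank at most one, tends to zero in norm. In the expansion of $\Tr(HS_0+HS_1)^\ell$, every mixed term contains this factor up to a cyclic shift. Also $\Tr(HS_0)^\ell=(n^{-2}\Tr H)^\ell\to a^\ell$. Hence, for each fixed $\ell$,
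\begin{equation}\label{split}
\Tr(HS)^\ell=a^\ell+\Tr(HS_1)^\ell+o(1).
\end{equation}
This holds locally uniformly in $z_1,z_2$, so it may be differentiated. In the same way, $\Tr S^\ell=c^\ell+\Tr S_1^\ell+o(1)$.

\begin{proof}[Proof of Theorem \ref{t:low}(i)]
It suffices to consider a subsequence on which $\V\gamma_n(z)$ is bounded. By Theorem \ref{t:clt}, $K_n$ is bounded there, and $\V\gamma_n(z)=\sum_\ell T_\ell^{(n)}+o(1)$. Take $\ell=2$ in (\ref{split}), remove the diagonal terms and differentiate. At the point $(z,\bar z)$ we get
\begin{equation}\label{T2}
T_2^{(n)}=\dd\,a^2+\sum_{\al\ne\be}|(h_\al h_\be)'|^2(S_1)_{\al\be}^2+o(1)\ \ge\ \dd\,a^2+\omega(z)\Delta_n+o(1).
\end{equation}

For $\ell\ge3$ put $A=S_1^{1/2}HS_1^{1/2}$. At $(z,\bar z)$, the matrices $A$ and $\dd A$ are positive semidefinite, and $\partial_2A=(\partial_1A)^*$. Hence
$$\frac1\ell\,\dd\Tr A^\ell=\Tr A^{\ell-1}\dd A+\sum_{j=0}^{\ell-2}\Tr A^j(\partial_1A)^*A^{\ell-2-j}\,\partial_1A\ \ge\ 0 .$$
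By (\ref{split}), $\liminf T_\ell^{(n)}\ge(2/\ell)\,\dd\,a^\ell$.

Since $T_\ell^{(n)}\ge0$ and $C_0=\sum_{\ell\ge2}(2/\ell)\,\dd\,a^\ell$, the bound (\ref{low}) follows from Fatou's lemma, (\ref{T2}) and (\ref{welch}). For unit weights, $\dd\,a^2=c^2\omega(z)$ at $(z,\bar z)$, which gives (\ref{best}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:low}(ii)]
It is enough to find vectors and weights that satisfy Condition B and
\begin{equation}\label{crit}
\|S_1\|\to0,\qquad\Delta_n\to c\,(2c-1)_+ .
\end{equation}
Indeed, $K_n$ is then bounded and $\Tr(HS_1)^\ell\to0$ for $\ell\ge3$. In both cases of the theorem, the off-diagonal part of $\Tr(HS_1)^2$ tends to $(2-1/c)_+a^2$. By (\ref{split}) and (\ref{geom}), $C_n$ converges to (\ref{best}), and Theorem \ref{t:clt} applies. If $c>1/2$, then (\ref{crit}) follows from the single bound
\begin{equation}\label{crit2}
\|S_1\|\le2m/n^3,
\end{equation}
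because $\Tr S_1^2\le\|S_1\|\Tr S_1\le2c^2+o(1)$, and (\ref{welch}) gives the opposite inequality.

We use the Kerdock bases \cite{CCKS}. For $d=4^k$ there are $d/2$ orthonormal bases of $\R^d$ such that all their vectors have coordinates $\pm d^{-1/2}$, and any two vectors from different bases have scalar product $\pm d^{-1/2}$.

\emph{The case $c\le1/2$.} Let $n=4^k$ and $m=n\lfloor cn\rfloor$. Choose weights $\tau_1\le\dots\le\tau_m$ satisfying B(i). Let $x_1,\dots,x_m$ run through $\lfloor cn\rfloor$ Kerdock bases, one basis after another. The sum of $\tau_\al^jx_\al x_\al^T$ over one basis differs in norm from a scalar matrix by at most the oscillation of $\tau_\al^j$ on that basis. Since the weights are ordered, these oscillations add up to $O(1)$. Taking the trace identifies the scalar, and B(ii) follows.

The entries of $S_1$ between different bases vanish, and its off-diagonal entries within one basis equal $-n^{-2}$. Thus $\|S_1\|=1/n$ and $\Delta_n\le m/n^3$, which proves (\ref{crit}).

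\emph{The case $c>1/2$, unit weights.} Let $d=4^k$, $m=d^2/2$ and $n=\lfloor d/\sqrt{2c}\rfloor$. Let $\epsilon_1,\dots,\epsilon_m\in\{\pm1\}^d$ be all the Kerdock vectors multiplied by $\sqrt d$. Then
$$\sum_{i,j,k,l}\Big(\frac1m\sum_\al\epsilon_{\al i}\epsilon_{\al j}\epsilon_{\al k}\epsilon_{\al l}\Big)^2
=\frac1{m^2}\sum_{\al,\be}(\epsilon_\al,\epsilon_\be)^4=\frac{d^4+(m-d)d^2}m=3d^2-2d .$$
The quadruples that split into two pairs of equal indices already contribute $3d^2-2d$, so all the other averages vanish. Hence the functions $\al\mapsto\epsilon_{\al i}\epsilon_{\al j}$, $i<j$, are orthogonal to each other and to the constants.

Let $x_\al=n^{-1/2}(\epsilon_{\al1},\dots,\epsilon_{\al n})$. Then $\sum_\al x_\al x_\al^T=(m/n)I_n$ and
$$(S_1)_{\al\be}=\frac2{n^3}\sum_{i<j\le n}\epsilon_{\al i}\epsilon_{\al j}\,\epsilon_{\be i}\epsilon_{\be j}.$$
So $S_1$ is $2m/n^3$ times an orthogonal projection, and (\ref{crit2}) holds.

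\emph{The case $c\ge1$, unit weights, all $n$.} Here we use the classical cubic phase sequences. By the prime number theorem, there are primes $p>\max\{n,3\}$ with $p/n\to\sqrt c$. Choose a set $\mathcal T=-\mathcal T\subset\mathbb F_p$ with $n$ elements. Identify $\R^n$ with the real Euclidean space of functions $x:\mathcal T\to\C$ such that $x(-t)=\overline{x(t)}$. Take the $m=p^2$ unit vectors
$$x_{jk}(t)=n^{-1/2}\exp\{2\pi i(jt+kt^3)/p\},\qquad j,k\in\mathbb F_p .$$
By orthogonality of characters, they form a tight frame. The matrix $S$ is a convolution on $\mathbb F_p^2$, with eigenvalues
$$\frac m{n^3}\,\#\{(s,t)\in\mathcal T^2:\ s+t=u,\ s^3+t^3=v\},\qquad u,v\in\mathbb F_p .$$
The eigenvalue at $(0,0)$ is $m/n^2$ and accounts for $S_0$. If $u=0$ and $v\ne0$, there are no solutions. If $u\ne0$, the product $st$ is determined, so there are at most two. This proves (\ref{crit2}).
\end{proof}

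\begin{proof}[Proof of Theorem \ref{t:all}]
By Theorem \ref{t:clt}, $K_n$ is bounded. Put
$$\lambda_2^{(n)}=c^{-2}(\Tr S^2-m/n^2),\qquad\lambda_\ell^{(n)}=c^{-\ell}\Tr S^\ell\quad(\ell\ge3).$$
We first show that the asserted convergence follows from
\begin{equation}\label{lam}
\lambda_2^{(n)}\to1+\kappa+\sum_j\theta_j^2,\qquad\lambda_\ell^{(n)}\to1+\sum_j\theta_j^\ell\quad(\ell\ge3).
\end{equation}
For large $z$, let $u=-\sqrt c\,h_1(z)$. Then (\ref{MP}) becomes $z=1+c+\sqrt c\,(u+u^{-1})$, and so
$$\log(z-1-c-2\sqrt c\cos t)=\log\frac{\sqrt c}u-2\sum_{\ell\ge1}\frac{u^\ell}\ell\cos\ell t .$$
Hence $\varphi^z(x)=(x-z)^{-1}$ has the coefficients $\varphi_\ell^z=(2/\ell)(u^\ell)'$, and (\ref{Cn}) takes the form
$$C_n(z_1,z_2)=\frac12\sum_{\ell\ge2}\ell\,\lambda_\ell^{(n)}\varphi_\ell^{z_1}\varphi_\ell^{z_2}.$$
By Lemma \ref{l:poly} and (\ref{lam}), $\V\Tr\varphi(M_n)\to V[\varphi]$ for real polynomials $\varphi$. Polynomials are dense in $C^q[-1,L+1]$, and $V$ is continuous in that norm because the limits in (\ref{lam}) are bounded in $\ell$. So (\ref{apr}) extends the convergence to all real test functions. If $V[\varphi]>0$, Theorem \ref{t:clt}(ii) gives the Gaussian limit. If $V[\varphi]=0$, the centered statistic tends to zero.

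\emph{Necessity of (\ref{par}).} Let $\theta_1^{(n)}\ge\theta_2^{(n)}\ge\dots$ be the eigenvalues of $S_1/c$. They lie in $[0,1+o(1)]$, and the sum of their squares is bounded. Pass to a subsequence on which $\theta_j^{(n)}\to\theta_j$ for each $j$ and $\sum_j(\theta_j^{(n)})^2\to\Sigma$. Since $\theta_j^{(n)}\le Cj^{-1/2}$, the sums of $\ell$th powers converge to $\sum_j\theta_j^\ell$ for $\ell\ge3$. Thus (\ref{lam}) holds with
$$\kappa=\Sigma-\sum_j\theta_j^2-1/c .$$
For fixed $J$, (\ref{rank}) gives $\sum_{j>J}\theta_j^{(n)}=(1+o(1))\,n$, and therefore
$$\sum_{j>J}(\theta_j^{(n)})^2\ge\frac{(1+o(1))\,n^2}{\rank S_1}\ge\max\{1/c,2\}+o(1).$$
Letting $n\to\infty$ and then $J\to\infty$, we get $\kappa\ge\kappa_*:=(2-1/c)_+$.

\emph{Sufficiency of (\ref{par}).} Suppose first that only $\theta_1,\dots,\theta_J$ are nonzero. Take the Kerdock frame for the given $c$, from the first or the second case above, and denote its dimension by $n'$. Its coordinates are $\pm1/\sqrt{n'}$, and it satisfies (\ref{lam}) with $\kappa=\kappa_*$ and $\theta_j\equiv0$. Let $n=n'+J$, and let $e_1,\dots,e_n$ be the standard basis of $\R^n$. We use the following groups of vectors.
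\begin{itemize}
\item The Kerdock frame, placed in the span of $e_1,\dots,e_{n'}$.
\item The vectors $e_1,\dots,e_{n'}$, each repeated $r=\lfloor c\sqrt{(\kappa-\kappa_*)n}\rfloor$ times.
\item For each $j\le J$, the vectors $\sqrt{\theta_j}\,e_{n'+j}\pm\sqrt{1-\theta_j}\,e_i$, with both signs. Here $i$ runs cyclically through $1,\dots,n'$ and takes $\lfloor cn/(2\theta_j)\rfloor$ values in all.
\end{itemize}
We have added $O(n^{3/2})$ vectors, so $m/n^2\to c$. The second group contributes $O(n^{-1/2})$ in norm to $n^{-1}\sum_\al x_\al x_\al^T$. The group with index $j$ contributes $c\,e_{n'+j}e_{n'+j}^T+O(n^{-1})$. So Condition B holds.

Between the Kerdock frame and the other groups, $S$ has $O(n^{7/2})$ entries, each of size $O(n^{-2})$. Between two different added groups, it has $O(n^{3/2})$ nonzero entries, each at most $1/n$. Within the group with index $j$, all but $O(n)$ entries equal $\theta_j^2/n$, and the others are at most $1/n$.

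Hence, up to $o(1)$ in $\|\cdot\|_2$, the matrix $S$ is the direct sum of the Kerdock block, a block with $n'$ eigenvalues $r/n$ and all others zero, and $J$ blocks of rank one with eigenvalues $c\theta_j+o(1)$. Since $n'r^2/n^2\to c^2(\kappa-\kappa_*)$ and $r/n\to0$, we obtain (\ref{lam}). In particular, $K_n$ and $\V\gamma_n(z)$ are bounded.

For an infinite sequence $(\theta_j)$, apply this construction to $\kappa,\theta_1,\dots,\theta_J$ for each $J$. Choose increasing dimensions $n_J$ so large that the errors in $m/n^2\to c$, in B(ii), and in (\ref{lam}) for $\ell\le J$ are less than $1/J$. Along $(n_J)$, Condition B and (\ref{lam}) hold with the full sequence $(\theta_j)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHH} A. Ambainis, A. W. Harrow, M. B. Hastings, Random tensor theory: extending random matrix theory to mixtures of random product states, \emph{Comm. Math. Phys.} 310 (2012), 25--74.

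\bibitem{AZ} G. W. Anderson, O. Zeitouni, A CLT for a band matrix model, \emph{Probab. Theory Related Fields} 134 (2006), 283--338.

\bibitem{BBH} A. S. Bandeira, M. T. Boedihardjo, R. van Handel, Matrix concentration inequalities and free probability, \emph{Invent. Math.} 234 (2023), 419--487.

\bibitem{BZ} L. Benigni, Z. Zaklani, Hadamard product of independent random sample covariance matrices with correlation structure, arXiv:2601.08041.

\bibitem{CCKS} A. R. Calderbank, P. J. Cameron, W. M. Kantor, J. J. Seidel, $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets, \emph{Proc. London Math. Soc.} (3) 75 (1997), 436--480.

\bibitem{Ch} S. Chatterjee, Fluctuations of eigenvalues and second order Poincar\'e inequalities, \emph{Probab. Theory Related Fields} 143 (2009), 1--40.

\bibitem{CYY} B. Collins, J. Yao, W. Yuan, On spectral distribution of sample covariance matrices from large dimensional and large $k$-fold tensor products, arXiv:2112.05995.

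\bibitem{DK} A. Dembczak-Ko{\l}odziejczyk, A note on the fluctuations of the resolvent traces of a tensor model of sample covariance matrices, arXiv preprint, September 2024.

\bibitem{DKL} A. Dembczak-Ko{\l}odziejczyk, A. Lytova, On the CLT for linear eigenvalue statistics of a tensor model of sample covariance matrices, \emph{J. Math. Phys. Anal. Geom.} 19 (2023).

\bibitem{EKYY} L. Erd\H os, A. Knowles, H.-T. Yau, J. Yin, Delocalization and diffusion profile for random band matrices, \emph{Comm. Math. Phys.} 323 (2013), 367--416.

\bibitem{GLPP} O. Gu\'edon, A. Lytova, A. Pajor, L. Pastur, The central limit theorem for linear eigenvalue statistics of the sum of independent random matrices of rank one, in \emph{Spectral Theory and Differential Equations}, Amer. Math. Soc. Transl. Ser. 2, 233 (2014).

\bibitem{HLN} W. Hachem, P. Loubaton, J. Najim, A CLT for information-theoretic statistics of Gram random matrices with a given variance profile, \emph{Ann. Appl. Probab.} 18 (2008), 2071--2130.

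\bibitem{HGMZ} M. Haikin, M. Gavish, D. G. Mixon, R. Zamir, Asymptotic frame theory for analog coding, arXiv:2108.12618.

\bibitem{KMS} T. Kusalik, J. A. Mingo, R. Speicher, Orthogonal polynomials and fluctuations of random matrices, \emph{J. Reine Angew. Math.} 604 (2007), 1--46.

\bibitem{LEC} A. Lempel, S. Even, I. Cederbaum, An algorithm for planarity testing of graphs, in \emph{Theory of Graphs} (Rome, 1966), Gordon and Breach, 1967, 215--232.

\bibitem{Ly} A. Lytova, Central limit theorem for linear eigenvalue statistics for a tensor product version of sample covariance matrices, \emph{J. Theoret. Probab.} 31 (2018); arXiv:1602.08613.

\bibitem{MS} J. A. Mingo, R. Speicher, Sharp bounds for sums associated to graphs of matrices, \emph{J. Funct. Anal.} 262 (2012), 2272--2288.

\bibitem{Sh} M. Shcherbina, Central limit theorem for linear eigenvalue statistics of the Wigner and sample covariance random matrices, \emph{J. Math. Phys. Anal. Geom.} 7 (2011), 176--192.

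\bibitem{We} L. R. Welch, Lower bounds on the maximum cross correlation of signals, \emph{IEEE Trans. Inform. Theory} 20 (1974), 397--399.

\end{thebibliography}
\end{document}
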